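\documentclass[11pt, reqno]{amsart}

\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theo}{Theorem}
\newtheorem{Lemm}{Lemma}
\newtheorem{Coro}{Corollary}
\newtheorem{Propo}{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}

\def\esp{{\mathbb{E}}}
\def\pb{{\mathbb{P}}}
\def\rl{{\mathbb{R}}}
\def\cC{{\mathcal{C}}}
\def\cD{{\mathcal{D}}}
\def\cL{{\mathcal{L}}}
\def\cP{{\mathcal{P}}}
\def\cW{{\mathcal{W}}}
\def\U{{\bf U}}
\def\Un{{\bf 1}}
\def\eps{{\varepsilon}}

\begin{document}

\title{On Shannon inequalities for cumulative Tsallis entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Cumulative entropy; Information inequality; Log-concavity; Strong subadditivity; Tsallis entropy; Wasserstein distance}

\subjclass[2020]{49Q22; 60E15; 60J60; 94A17}

\begin{abstract}
The cumulative Tsallis entropy of index $s$ is the maximal covariance of a random variable with a fixed reference law. Independent copies of this law extend it to random vectors, and we ask which inequalities of information theory the extension satisfies. For two overlapping and non-nested sets of coordinates, strong subadditivity holds if and only if $s\in[0,1]$ and the sets share a single coordinate. With a general reference law for the shared block, it holds precisely when this law is log-concave and carried by a line. Our main result is that for $s\in[0,1]$ and square integrable vectors, every balanced linear information inequality survives up to a factor $9,$ whatever the number of variables and of terms, once it is written for the deficit in the sharp variance bound. No such factor exists for $s\in(-1/2,0).$ The deficit is a squared Wasserstein distance, and the proof rests on a two-sided estimate: on the support of a tensor power of a log-concave Beta or Gamma law, the squared distance to this power lies between $2$ and $16$ times the relative entropy accumulated along the Langevin diffusion.
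\end{abstract}

\maketitle

\section{Introduction and notations}

Let $X$ be a real random variable with distribution function $F.$ Its cumulative Tsallis entropy of index $s>-1$ is
\begin{equation}
\label{Tsallis}
\Delta_s(X)\;=\;\frac1s\int_\rl F(x)(1-F(x)^s)\,dx,
\end{equation}
see \cite{CLA,RS}. The limiting case $s=0$ is the cumulative entropy of \cite{DCL}, which becomes the cumulative residual entropy of \cite{RCVW} when $X$ is changed into $-X.$ The case $s=1$ is half the Gini mean difference. Dulac and Simon \cite{DS} studied the range of these functionals. Their sharp bound $\Delta_s(X)^2\le {\rm Var}X/(2s+1),$ valid for $s>-1/2,$ comes from writing $\Delta_s(X)$ as the covariance of $X$ with $q_s(F(X))$ when $F$ is continuous, where
$$q_s(u)\;=\;\frac{(s+1)u^s-1}{s}\qquad\mbox{and}\qquad q_0(u)\;=\;1+\log u.$$
We denote by $\mu_s$ the law of $q_s(\U),$ with $\U$ uniform on $(0,1).$ It is centered, and it has variance $1/(2s+1)$ for $s>-1/2.$ Up to an affine map, it is a Pareto law for $s<0,$ the exponential law for $s=0,$ and the Beta law with parameters $(1/s,1)$ for $s>0.$

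Cumulative entropies were proposed as substitutes for the Shannon entropy $H.$ Much of the strength of the latter lies in the inequalities it satisfies on several variables, and first of all in its strong subadditivity
$$H(\zeta_{A\cup B})+H(\zeta_{A\cap B})\;\le\;H(\zeta_A)+H(\zeta_B),$$
where $\zeta_A=(\zeta_i)_{i\in A}.$ The multivariate functional of \cite{RCVW} cannot be used to look for an analogue, because its degree of homogeneity is the number of coordinates. The covariance representation suggests another extension. For a law $\mu$ on $\rl^n$ with finite first moment and a bounded random vector $X$ in $\rl^n,$ set
\begin{equation}
\label{MC}
\Delta_\mu(X)\;=\;\max\,\{\esp\langle X,W\rangle,\; W\sim\mu\},
\end{equation}
the maximum being taken over all couplings. We use the same definition when $X$ and $\mu$ are both square integrable, and we also write $\Delta_\mu(\nu)$ if $X$ has law $\nu.$ These are the maximal correlation risk measures of \cite{EGH,Ru}. We define the {\em joint cumulative Tsallis entropy} by
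$$\Delta_s(X)\;=\;\Delta_{\mu_s^{\otimes n}}(X).$$
For $s>-1/2$ and $X$ in the space $\cL_2$ of square integrable vectors, its {\em deficit} is
\begin{equation}
\label{Def}
\cD_s(X)\;=\;\esp|X|^2\,+\,\frac{n}{2s+1}\,-\,2\Delta_s(X)\;=\;\cW^2(\nu,\mu_s^{\otimes n}),
\end{equation}
where $\nu$ is the law of $X$ and $\cW$ is the quadratic Wasserstein distance. For $n=1,$ the bound of \cite{DS} says exactly that $\cD_s$ is non-negative on all increasing affine images of $X.$ The first two terms in \eqref{Def} are additive over the coordinates. Hence, strong subadditivity of $A\mapsto\Delta_s(X_A)$ means that $A\mapsto\cD_s(X_A)$ is supermodular, that is, satisfies the reverse inequality.

Section 2 collects the elementary properties of \eqref{MC}. In Section 3 we determine all reference laws for which it is strongly subadditive. Theorem \ref{Exact} shows that the law attached to the shared coordinates must be log-concave and carried by a line, and that this suffices. Thus $\Delta_s$ is strongly subadditive on three variables if and only if $s\in[0,1],$ and on four variables for no value of $s.$ The one-dimensional part of the argument relies on the classical convexity of Jensen gaps \cite{BR,LO}.

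The main purpose of the paper is to show that for $s\in[0,1]$ this failure costs at most a universal constant. In Section 4 we prove that if $\mu$ is a log-concave Beta or Gamma law and $\{P_t\}$ is the Langevin semigroup of $\mu^{\otimes n},$ then
\begin{equation}
\label{Intro}
2\int_0^\infty H(\nu P_t\,|\,\mu^{\otimes n})\,dt\;\le\;\cW^2(\nu,\mu^{\otimes n})\;\le\;16\int_0^\infty H(\nu P_t\,|\,\mu^{\otimes n})\,dt
\end{equation}
for every $n$ and every square integrable law $\nu$ on the support of $\mu^{\otimes n},$ where $H(\cdot\,|\,\cdot)$ is the relative entropy - see Theorem \ref{Two}. In this sense the deficit of the cumulative entropy is a Shannon entropy cumulated over time. In Section 5 we deduce that for $s\in[0,1]$ every balanced linear inequality for the Shannon entropy holds for $\cD_s,$ in the reverse direction and up to a factor $9$ - see Theorem \ref{Main}. We also show that no dimension-free factor exists for $s\in(-1/2,0).$ The existence of such a factor for $s>1$ is left open.

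Several earlier results are close to \eqref{Intro}. Its first inequality is immediate from the theory of gradient flows \cite{ASZ}, and the work lies in the second one. The usual upper bounds on $\cW^2,$ by the relative entropy \cite{OV,Ta} or by a negative Sobolev norm \cite{Pe}, cannot be reversed in general, and the first of them is false for Gamma laws. For a Gaussian reference, a bound of the type \eqref{Intro} follows from the martingale property of the F\"ollmer drift \cite{Le}, see formula (16) in \cite{Mi}. We start from the same process. For our laws the drift is not a martingale, and the classical computation only controls a linearized displacement. The new point is that the linearization error, read on squared distances to the endpoints, is paid for by the energy which this displacement dissipates. Finally, Gaussian widths have recently been compared with integrals of mutual informations \cite{IM}. Such multiplicative estimates concern the analogue of \eqref{MC}, and they do not control a difference like \eqref{Def}.

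\section{Joint cumulative Tsallis entropies}

We first check that the two meanings of $\Delta_s$ agree on the line, and that the joint entropy detects independence. The first statement is classical.

\begin{Propo}
\label{Basic}
{\em (a)} Let $\mu$ be a centered law on $\rl$ with quantile function $q,$ and set $\phi(u)=\int_u^1q.$ If $X$ is bounded, or if $X$ and $\mu$ are square integrable, then
\begin{equation}
\label{Phi}
\Delta_\mu(X)\;=\;\int_\rl\phi(F(x))\,dx,
\end{equation}
and the comonotone coupling is the only maximizer in \eqref{MC}. For $\mu=\mu_s,$ this is \eqref{Tsallis}.

{\em (b)} Let $s>-1$ and let $X$ be bounded in $\rl^n.$ The mapping $A\mapsto\Delta_s(X_A)$ is non-decreasing and subadditive. One has $\Delta_s(X)=\sum_i\Delta_s(X_i)$ if and only if the $X_i$ are independent.
\end{Propo}

\begin{proof}
By Hoeffding's covariance formula, $\esp[XW]$ is maximal if and only if the joint distribution function is the minimum of the two marginal ones. For this coupling, Fubini's theorem gives
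$$\esp[XW]\;=\;\int_\rl\esp[W\Un_{\{X>x\}}]\,dx\;=\;\int_\rl\phi(F(x))\,dx.$$
Since $\int_u^1q_s=u(1-u^s)/s,$ this proves (a).

In (b), monotonicity is obtained by completing an optimal $W_A$ with centered coordinates independent of everything else, and subadditivity by restricting an optimal coupling. If $\Delta_s(X)=\sum_i\Delta_s(X_i),$ then in an optimal coupling each pair $(X_i,W_i)$ is comonotone. Since $\mu_s$ has no atoms, $X_i$ is a function of $W_i,$ and the $X_i$ are independent. For the converse, take the product of the comonotone couplings.
\end{proof}

The next lemma contains the two tools of Section 3. We write $\Delta_\mu(Z\,|\,V)$ for the expectation of $\Delta_\mu$ evaluated at the conditional law of $Z$ given $V.$

\begin{Lemm}
\label{Tools}
Let $\lambda,\mu$ be laws with finite first moment and $X,Z,Z'$ be bounded random vectors of the appropriate dimensions, defined on the same space.

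{\em (a)} One has $\Delta_{\lambda\otimes\mu}(X,Z)=\max\,\{\esp\langle X,V\rangle+\Delta_\mu(Z\,|\,V),\;V\sim\lambda\}.$

{\em (b)} As $L\to\infty,$
$$\Delta_\mu(LZ+Z')-L\Delta_\mu(Z)\;\longrightarrow\;\max\,\{\esp\langle Z',W\rangle,\;W\sim\mu,\;\esp\langle Z,W\rangle=\Delta_\mu(Z)\}.$$
\end{Lemm}

\begin{proof}
A pair $(V,W)$ has law $\lambda\otimes\mu$ if and only if $V\sim\lambda$ and the conditional law of $W$ given $V$ is $\mu.$ Part (a) follows by optimizing conditionally on $V,$ which can be done measurably \cite[Corollary 5.22]{Vi}.

For (b), the admissible laws of $(Z,Z',W)$ form a weakly compact set, on which $\esp\langle Z,W\rangle$ and $\esp\langle Z',W\rangle$ are continuous. For every $L>0$ the left-hand side is at least the right-hand side. If $W_L$ is optimal for $LZ+Z',$ then the left-hand side is at most $\esp\langle Z',W_L\rangle,$ and $\esp\langle Z,W_L\rangle\ge\Delta_\mu(Z)-O(1/L).$ We conclude by taking limit points.
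\end{proof}

\section{Strong subadditivity}

In this section we consider three laws $\lambda,\lambda',\mu$ with finite first moment, and the inequality
\begin{equation}
\label{SSA}
\Delta_{\lambda\otimes\lambda'\otimes\mu}(X,Y,Z)\,+\,\Delta_\mu(Z)\;\le\;\Delta_{\lambda\otimes\mu}(X,Z)\,+\,\Delta_{\lambda'\otimes\mu}(Y,Z).
\end{equation}
No independence is assumed between $X,Y$ and $Z.$ Point masses are counted as log-concave. Recall that any other law on $\rl$ is log-concave if and only if its quantile function satisfies $dq(u)=du/I(u)$ with $I$ positive and concave on $(0,1),$ see \cite[Appendix]{Bo}.

\begin{theo}
\label{Exact}
Let $\mu$ be a law on $\rl^d$ with finite first moment. If $\mu$ is log-concave and carried by a line, then \eqref{SSA} holds for all $\lambda,\lambda'$ of any dimension and all bounded $X,Y,Z.$ Conversely, if \eqref{SSA} holds for one pair of atomless laws $\lambda,\lambda'$ on $\rl$ and all bounded $X,Y,Z,$ then $\mu$ is log-concave and carried by a line.
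\end{theo}

\begin{proof}
Translating $\mu$ changes both sides of \eqref{SSA} by the same amount. For the direct part we may hence suppose that $d=1$ and that $\mu$ is centered and non-degenerate, so that $\phi''=-1/I$ in \eqref{Phi}. As in \cite{LO}, the functional $G(g)=\phi(\esp g)-\esp\phi(g)$ is convex on random variables with values in $[0,1].$ Indeed, if $g$ stays in a compact subset of $(0,1),$ its second derivative in a bounded direction $h$ is
$$\esp\left[\frac{h^2}{I(g)}\right]-\frac{(\esp h)^2}{I(\esp g)}\;\ge\;\frac{(\esp h)^2}{\esp I(g)}-\frac{(\esp h)^2}{I(\esp g)}\;\ge\;0,$$
and the general case follows from the uniform continuity of $\phi.$

Let $V,V'$ be independent and set $g(V,V')=\pb[Z\le x\,|\,V,V'].$ Letting $G$ act on the first variable and applying Jensen's inequality to the second one gives
$$\phi(\esp g)-\esp\phi(\esp[g\,|\,V])\;\le\;\esp\phi(\esp[g\,|\,V'])-\esp\phi(g).$$
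After an integration in $x,$ this reads
\begin{equation}
\label{Cond}
\Delta_\mu(Z\,|\,V,V')+\Delta_\mu(Z)\;\le\;\Delta_\mu(Z\,|\,V)+\Delta_\mu(Z\,|\,V').
\end{equation}
Now choose $(V,V')\sim\lambda\otimes\lambda'$ optimal in Lemma \ref{Tools} (a) for the first term of \eqref{SSA}. Adding $\esp\langle X,V\rangle+\esp\langle Y,V'\rangle$ to both sides of \eqref{Cond} and using the same lemma twice on the right, we obtain \eqref{SSA}.

We divide the converse into four steps.

\smallskip
{\em Step 1: an inequality on four laws.} Let $\nu_{ij},$ $i,j=\pm1,$ be compactly supported laws on $\rl^d,$ a dot standing for the average over an index. Take $(V,V')\sim\lambda\otimes\lambda',$ let $i$ and $j$ be the signs of $V$ and $V'$ relative to their medians, and let $Z$ have conditional law $\nu_{ij}$ given $(V,V').$ We apply \eqref{SSA} with $X=L\arctan V$ and $Y=L\arctan V'.$ By Proposition \ref{Basic} (a), the only variable with law $\lambda$ which is optimal for $\arctan V$ is $V$ itself, and similarly for $V'.$ The terms of order $L$ cancel, and Lemma \ref{Tools} (b) gives \eqref{Cond} in the limit, that is
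\begin{equation}
\label{T}
\frac14\sum_{i,j}\Delta_\mu(\nu_{ij})+\Delta_\mu(\nu_{\cdot\cdot})\;\le\;\frac12\sum_i\Delta_\mu(\nu_{i\cdot})+\frac12\sum_j\Delta_\mu(\nu_{\cdot j}).
\end{equation}

Call a law {\em admissible} if it satisfies \eqref{T} for all $\nu_{ij}.$ This property is stable under translations. It is also stable under linear maps, since $\Delta_{M_*\mu}(Z)=\Delta_\mu(M^{\rm t}Z).$ Finally, it is stable under conditioning on an open half-space $S=\{\langle e,w\rangle>t\}$ of mass $p\in(0,1).$ Indeed, if $\Omega$ is an event of probability $p,$ then $W\sim\mu$ is optimal for $-e\Un_{\Omega^c}$ if and only if $\Omega=\{W\in S\}$ a.s. By Lemma \ref{Tools} (b),
$$\Delta_\mu(p\nu+(1-p)\delta_{-Le})\;=\;cL\,+\,p\,\Delta_{\mu(\cdot|S)}(\nu)\,+\,o(1)$$
with $c$ independent of $\nu,$ and it suffices to insert these laws in \eqref{T}.

\smallskip
{\em Step 2: admissible laws on $\rl$ are log-concave.} We may suppose $\mu$ centered. Taking laws on $\{0,1\},$ we see that $\phi$ satisfies \eqref{T} with numbers $u_{ij}\in[0,1]$ in place of $\nu_{ij}.$ For smooth $\phi$ the conclusion goes back to \cite{BR}. In general, let $\phi_\eta$ be the convolution of $\phi$ with a smooth probability density on $[-\eta,\eta],$ minus $\eta u^2.$ It satisfies the same inequality on $(\eta,1-\eta),$ because $-u^2$ does by the direct part, and $I_\eta=-1/\phi_\eta''$ is positive. Choosing $u_{ij}=u_i+j\eps h_i$ and letting $\eps\to0$ gives
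$$\frac{h_\cdot^2}{I_\eta(u_\cdot)}\;\le\;\frac12\sum_i\frac{h_i^2}{I_\eta(u_i)}\cdot$$
With $h_i=I_\eta(u_i),$ this says that $I_\eta$ is concave.

Along a sequence $\eta\to0,$ the positive concave functions $I_\eta/I_\eta(1/2)$ converge locally uniformly on $(0,1)$ to a positive concave function. Since $du/I_\eta(u)$ converges vaguely to the locally finite measure $dq,$ the numbers $1/I_\eta(1/2)$ have a finite limit along this sequence. Hence either $dq=0,$ or $dq=du/I$ with $I$ positive and concave.

\smallskip
{\em Step 3: a constraint in the plane.} Let $\mu$ be admissible on $\rl^2$ and $W=(W_1,W_2)\sim\mu,$ with $W_1$ atomless. Let $U$ be the image of $W_1$ by its distribution function, $\mu^u$ be the conditional law of $W_2$ given $U=u,$ and
$$\omega(u)\;=\;\Delta_{\mu^u}\left(\frac{\delta_{-1}+\delta_1}{2}\right)\;=\;\min_{t\in\rl}\int_\rl|w-t|\,\mu^u(dw).$$
We claim that $\omega$ is a.e. constant.

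Let $F_1,F_{-1}$ be continuous distribution functions of bounded variables, and let $E$ be a half-line. Take for $\nu_{ij}$ the law of $(LZ_1,\,j\Un_E(Z_1)),$ where $Z_1$ has distribution function $F_i.$ We expand \eqref{T} by Lemma \ref{Tools} (b). If $Z_1$ has a continuous distribution function $F,$ the optimal couplings for $(Z_1,0)$ are those with $U=F(Z_1),$ and then $U$ and $Z_1$ are a.s. functions of each other. The terms of order $L$ cancel in \eqref{T}. The constant terms produced by $\nu_{ij}$ and by $\nu_{\cdot j}$ have the form $j\,\esp[W_2\Un_E(Z_1)]$ and disappear in the sum over $j.$ What remains is
$$\int_E\omega(F_\cdot)\,dF_\cdot\;\le\;\frac12\sum_i\int_E\omega(F_i)\,dF_i.$$
The values $F_i(0)$ are arbitrary. With $E=(-\infty,0]$ we find that $u\mapsto\int_0^u\omega$ is convex, and with $E=(0,\infty)$ that it is concave. This proves the claim.

\smallskip
{\em Step 4: conclusion.} By Step 2, it remains to show that an admissible law is carried by a line. Suppose the contrary. After a linear map and a conditioning on a large open square, we get an admissible law $\mu$ on $\rl^2$ whose support is compact and contains three non-collinear points $Q_1,Q_2,Q_3.$ For all but countably many choices of the first axis, the first coordinate has a unique maximizer on the support, and the three points have distinct abscissas, say $x_1<x_2<x_3.$ We make such a choice.

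By Step 2, $W_1$ has a density. The vertical sections of the support shrink to a point at its right end, so that the constant of Step 3 is zero. Therefore $W_2=\psi(W_1)$ for some Borel function $\psi.$

Let $S$ be an open half-plane which contains $Q_1$ and $Q_3,$ and whose closure does not contain $Q_2.$ By Steps 1 and 2, the law of $W_1$ given $W\in S$ is log-concave. Its support contains $x_1$ and $x_3,$ so that it has a positive density on $(x_1,x_3).$ Hence $(x,\psi(x))\in S$ for almost every $x\in(x_1,x_3).$ Since $W_1$ has a density, a small disc around $Q_2$ has no mass. This is a contradiction.
\end{proof}

For Tsallis entropies, the theorem takes the following form.

\begin{Coro}
\label{Ts}
Let $s>-1$ and let $A,B\subset\{1,\ldots,n\}$ intersect, neither containing the other. The inequality
$$\Delta_s(X_{A\cup B})+\Delta_s(X_{A\cap B})\;\le\;\Delta_s(X_A)+\Delta_s(X_B)$$
holds for every bounded $X$ if and only if $s\in[0,1]$ and $A\cap B$ is a singleton. It then holds on $\cL_2.$
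\end{Coro}

\begin{proof}
For $\mu_s$ one has $I(u)=u^{1-s}/(s+1),$ which is concave if and only if $s\in[0,1].$ Besides, $\mu_s^{\otimes d}$ is not carried by a line for $d\ge2.$ We apply Theorem \ref{Exact}, setting to zero all coordinates but one in $A\setminus B$ and in $B\setminus A$ for the converse. The extension to $\cL_2$ follows from the continuity of \eqref{Def}.
\end{proof}

\begin{Rem}
Let $s\in[0,1]$ and let $\mathcal T$ be a tree on $\{1,\ldots,n\}$ with degrees $d_i.$ Removing the leaves one by one, we get
$$\Delta_s(X)\;\le\;\sum_{\{i,j\}\in\mathcal T}\Delta_s(X_i,X_j)\,-\,\sum_i(d_i-1)\Delta_s(X_i),\qquad X\in\cL_2.$$
For $s=1,$ this implies that the squared Wasserstein distance from a copula to the independence copula is at least the sum, over the edges of any tree, of the same quantities for its bivariate marginals. See \cite{An} for this measure of dependence.
\end{Rem}

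\section{A two-sided entropy formula}

In this section $\mu$ has a density $m$ proportional to
$$x^{c_0}(1-x)^{c_1}\;\;\mbox{on $K=[0,1]$}\qquad\mbox{or to}\qquad x^{c_0}e^{-x}\;\;\mbox{on $K=[0,\infty),$}$$
with $c_0,c_1\ge0.$ We speak of the Beta case and of the Gamma case. Write $b=m'/m=b_0+b_1,$ where $b_0(x)=c_0/x,$ and $b_1(x)=-c_1/(1-x)$ resp. $b_1(x)=-1.$ In both cases $b_1$ is non-positive, non-increasing and concave. We set $\kappa_j=-b_j'\ge0$ and $\kappa=\kappa_0+\kappa_1.$

The Langevin diffusion of $\mu$ has generator $\mathsf Lw=w''+bw'$ and solves
\begin{equation}
\label{SDE}
d\xi_t\;=\;b(\xi_t)\,dt+\sqrt2\,dB_t+d\ell_t,
\end{equation}
where the continuous reflection term $\ell$ pushes inwards and acts only when $\xi_t\in\partial K.$ Near an endpoint, $\xi$ is a rescaled Bessel process of dimension at least one with an additional bounded drift. In particular it spends no time on $\partial K,$ and $b(\xi_t)$ is locally integrable in $t.$ Since $b$ is non-increasing, pathwise uniqueness holds and solutions are strong.

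We denote by $\{P_t\}$ the semigroup of $n$ independent copies of $\xi,$ and by $\cP$ the set of laws on $K^n$ with finite second moment. We abbreviate $\gamma=\mu^{\otimes n}$ and set
$$\cC(\nu)\;=\;\int_0^\infty H(\nu P_t\,|\,\gamma)\,dt,\qquad\nu\in\cP.$$

\begin{theo}
\label{Two}
In the Beta and Gamma cases, for every $n\ge1$ and $\nu\in\cP$ one has
$$2\,\cC(\nu)\;\le\;\cW^2(\nu,\gamma)\;\le\;16\,\cC(\nu).$$
\end{theo}

The same statement holds for the image of $\mu$ by $x\mapsto\alpha x+\beta,$ $\alpha\ne0,$ with its own Langevin diffusion, since $\cW^2$ and $\cC$ are both multiplied by $\alpha^2.$ It applies in particular to $\mu_s$ for every $s\in[0,1].$

The semigroup $\{P_t\}$ is associated with the Dirichlet form $\int|\nabla f|^2d\gamma.$ We will use the following facts, which are proved in \cite{ASZ} for every log-concave $\gamma.$ For $\rho,\sigma\in\cP$ one has $\cW(\rho P_t,\sigma P_t)\le\cW(\rho,\sigma),$ one has $\cW(\rho P_t,\rho)\to0$ as $t\to0,$ and
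\begin{equation}
\label{EVI}
\int_0^tH(\rho P_r\,|\,\gamma)\,dr\;\le\;tH(\sigma\,|\,\gamma)+\frac12\cW^2(\rho,\sigma)-\frac12\cW^2(\rho P_t,\sigma).
\end{equation}
Since the relative entropy is non-increasing along the semigroup, this entails
\begin{equation}
\label{Reg}
H(\rho P_t\,|\,\gamma)\;\le\;H(\sigma\,|\,\gamma)+\frac{\cW^2(\rho,\sigma)}{2t}\cdot
\end{equation}

Call $\nu=f\gamma\in\cP$ {\em regular} if $f$ is a finite sum of products $f_1(x_1)\cdots f_n(x_n),$ where each $f_i$ is a positive constant plus a non-negative smooth function with compact support in the interior of $K.$ Regular laws form a convex set whose closure contains all point masses, so that they are dense in $(\cP,\cW).$

For such a law, $u(\tau,x)=P_\tau f(x)$ is bounded away from zero and infinity. It is smooth on $[0,\infty)\times K^n$ with bounded derivatives, and $\partial_iu=0$ when $x_i\in\partial K.$ It suffices to check this for $n=1.$ All functions $w=\partial_\tau^ku=P_\tau\mathsf L^kf$ are bounded and satisfy $mw'(x)=\int_0^xm\,\mathsf Lw,$ that is
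$$w'(x)\;=\;x\int_0^1\mathsf Lw(xy)\,\frac{m(xy)}{m(x)}\,dy.$$
Near $x=0$ the last ratio is $y^{c_0}$ times a smooth function, which gives the claim there by induction on the order of the derivative. The formula $mw'(x)=-\int_x^{\sup K}m\,\mathsf Lw$ does the same at the other end.

The core of the proof of Theorem \ref{Two} is the following coupling estimate.

\begin{Propo}
\label{Core}
For every regular $\nu$ and every $T>0,$ one has $\cW^2(\nu,\nu P_{2T})\le16\,\cC(\nu).$
\end{Propo}

\begin{proof}
Take the stationary diffusion $(X^1,\ldots,X^n)$ on $[0,T]$ and multiply its law by $f(X_T).$ All expectations below refer to the new probability. By symmetry of the semigroup, $X_t$ has law $\nu P_{T-t}.$ By Girsanov's theorem,
$$dX^i_t\;=\;(b(X^i_t)+2v^i_t)\,dt+\sqrt2\,dB^i_t+d\ell^i_t,\qquad v_t^i\;=\;\partial_ih(T-t,X_t),$$
where $h=\log u$ and $(B^1,\ldots,B^n)$ is a standard Brownian motion. The $v^i$ are bounded. De Bruijn's identity $\sum_i\esp(v^i_{T-\tau})^2=-\frac{d}{d\tau}H(\nu P_\tau\,|\,\gamma)$ and an integration by parts give
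\begin{equation}
\label{Fisher}
\sum_i\int_0^T(T-t)\,\esp(v_t^i)^2\,dt\;\le\;\cC(\nu).
\end{equation}
We now fix a coordinate $i$ and drop it from the notation, keeping the filtration of the whole vector.

\smallskip
{\em Step 1: the linearized displacement.} For $r\le t,$ let $J_{r,t}=\exp(-\int_r^t\kappa(X_y)\,dy)$ if $X$ avoids $\partial K$ on $[r,t],$ and $J_{r,t}=0$ otherwise. This is the usual multiplicative functional for gradients of Neumann semigroups, see \cite{Hs}. Differentiating $\partial_\tau h=\mathsf Lh+|\nabla h|^2,$ where $\mathsf L$ acts on all coordinates, we get
$$\partial_\tau\partial_ih\;=\;\mathsf L\partial_ih+2\nabla h\cdot\nabla\partial_ih-\kappa(x_i)\,\partial_ih.$$
Moreover $\partial_j\partial_ih=0$ when $x_j\in\partial K$ and $j\ne i.$ By It\^o's formula, as long as $X$ is in the interior of $K,$ the process $v$ has drift $\kappa(X)v$ and no reflection term. Since $v$ is continuous and vanishes when $X\in\partial K,$ the process $t\mapsto J_{r,t}v_t$ is a bounded martingale on $[r,T]$ starting from $v_r.$ Setting
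$$a_t\;=\;2\int_0^tJ_{r,t}\,v_r\,dr,$$
we deduce that $\esp[a_tv_t]=2\int_0^t\esp v_r^2\,dr.$

The process $a$ is bounded and vanishes when $X\in\partial K.$ On each maximal time interval where $X$ is in the interior of $K,$ it starts from zero and solves $\dot a=2v-\kappa(X)a.$ If this interval ends at a time $\rho\le T$ with $X_\rho\in\partial K,$ then $a$ jumps from $a_{\rho-}$ to $0.$ Sums over $\rho$ will refer to these times. Since $\frac{d}{dt}|a|\le2|v|-\kappa(X)|a|,$ the total variation of $a$ on such an interval, final jump included, is at most four times the integral of $|v|$ on it. Summing over the intervals, we see that $a$ has finite variation with
$$da_t\;=\;(2v_t-\kappa(X_t)a_t)\,dt-\sum_\rho a_{\rho-}\,\delta_\rho(dt).$$
Therefore $a_T^2+R=4\int_0^Ta_tv_t\,dt,$ where the dissipated energy is
$$R\;=\;2\int_0^T\kappa(X_t)\,a_t^2\,dt\,+\,\sum_\rho a_{\rho-}^2.$$
Taking expectations,
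\begin{equation}
\label{Energy}
\esp[a_T^2+R]\;=\;8\int_0^T(T-t)\,\esp v_t^2\,dt.
\end{equation}

\smallskip
{\em Step 2: the coupling.} Let $Z=X-a,$ which may leave $K.$ The drift $v$ has disappeared from its equation:
$$dZ_t\;=\;(b(X_t)+\kappa(X_t)a_t)\,dt+\sqrt2\,dB_t+d\ell_t+\sum_\rho a_{\rho-}\,\delta_\rho(dt).$$
Observe that $b_j(X)+\kappa_j(X)a$ is the value at $Z$ of the tangent to $b_j$ at $X.$ Observe also that $Z=X$ whenever $X\in\partial K,$ in particular just after a jump and on the support of $d\ell.$

Set $\eps_t=1$ if $Z_t\in K$ and $\eps_t=-1$ otherwise, and let $Y$ be the solution to
$$dY_t\;=\;b(Y_t)\,dt+\sqrt2\,\eps_t\,dB_t+d\ell'_t,\qquad Y_0=X_0,$$
reflected in $K$ as in \eqref{SDE}. By L\'evy's theorem, the processes $\int\eps^i\,dB^i$ form an $n$-dimensional Brownian motion independent of the initial point. Hence $(Y_T^1,\ldots,Y_T^n)$ has law $\nu P_{2T}.$

\smallskip
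{\em Step 3: the error at the endpoint $0.$} Let $\Xi=Y^2-Z^2,$ so that $\Xi_0=0.$ Apart from its jumps,
$$d\Xi\;=\;2(\theta_0+\theta_1)\,dt+2\sqrt2\,(\eps Y-Z)\,dB+2Y\,d\ell'-2Z\,d\ell,$$
with $\theta_j=Yb_j(Y)-Z(b_j(X)+\kappa_j(X)a).$ We examine these terms on $\{\Xi>0\},$ where $|Z|<Y.$

First, one has the exact identity
$$\theta_0\;=\;c_0-\frac{c_0(X-a)(X+a)}{X^2}\;=\;\kappa_0(X)\,a^2.$$
If $Z\ge0,$ the concavity of $b_1$ gives $\theta_1\le Yb_1(Y)-Zb_1(Z)\le0,$ because $xb_1(x)$ is non-increasing. If $Z<0,$ then $|Z|\le a,$ and the sign of $b_1$ gives $\theta_1\le\kappa_1(X)a^2.$

Next, $Y\,d\ell'\le0.$ The term $Z\,d\ell$ does not contribute, since $Z=0$ when $X=0,$ whereas $\Xi\le0$ when $X=1$ in the Beta case. The choice of $\eps$ ensures that
$$(\eps Y-Z)^2\;=\;(Y-|Z|)^2\;\le\;\Xi\qquad\mbox{on $\{\Xi>0\}.$}$$
Finally, at a jump time with $X_\rho=0$ the process $\Xi$ increases by $a_{\rho-}^2,$ and at a jump time with $X_\rho=1$ it lands in $(-\infty,0].$

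Following \cite{YW}, for $\eta>0$ we choose a convex function $\chi$ of class $C^2$ vanishing on $(-\infty,0],$ with $0\le\chi'\le1,$ $x\chi''(x)\le\eta$ and $\chi(x)\ge x^+-\eta.$ In It\^o's formula for $\chi(\Xi_T),$ the second order term is at most $4\eta T.$ The stochastic integral is a true martingale, because $a$ is bounded and the laws of $X_t$ and $Y_t$ have uniformly bounded densities with respect to $\mu.$ Letting $\eta\to0,$ we obtain
\begin{equation}
\label{Left}
\esp\,\Xi_T^+\;\le\;\esp\Big[2\int_0^T\big(\kappa_0(X_t)\Un_{\{|Z_t|<Y_t\}}+\kappa_1(X_t)\Un_{\{Z_t<0\}}\big)a_t^2\,dt+\sum_{X_\rho=0}a_{\rho-}^2\Big].
\end{equation}
Since $X\ge|Z|-|a|,$ we also have $Y-X\le|a|+\sqrt{\Xi^+}.$

\smallskip
{\em Step 4: the other side.} In the Beta case, the symmetry $x\mapsto1-x$ exchanges $c_0$ and $c_1$ and preserves the construction. Hence $\tilde\Xi=(1-Y)^2-(1-Z)^2$ satisfies $X-Y\le|a|+\sqrt{\tilde\Xi^+}$ and
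$$\esp\,\tilde\Xi_T^+\;\le\;\esp\Big[2\int_0^T\big(\kappa_1(X_t)\Un_{\{Z_t\ge0\}}+\kappa_0(X_t)\Un_{\{Z_t>1\}}\big)a_t^2\,dt+\sum_{X_\rho=1}a_{\rho-}^2\Big].$$
The indicators multiplying $\kappa_j$ here and in \eqref{Left} have disjoint supports, so that $\esp[\Xi_T^++\tilde\Xi_T^+]\le\esp R.$

In the Gamma case, one has $Z\le Y$ at all times. Indeed, the jumps send $Z$ to $0\le Y.$ On an interval where $Z>Y,$ one has $\eps=1$ and $d\ell=0,$ and the convexity of $b$ gives $b(X)+\kappa(X)a\le b(Z)\le b(Y).$ Thus $Z-Y$ is non-increasing on such an interval, and it can never become positive. Therefore $X-Y\le|a|,$ and we may take $\tilde\Xi=0.$

In both cases $(X_T-Y_T)^2\le2(a_T^2+\Xi_T^++\tilde\Xi_T^+),$ and \eqref{Energy} yields
$$\esp(X_T-Y_T)^2\;\le\;2\,\esp[a_T^2+R]\;=\;16\int_0^T(T-t)\,\esp v_t^2\,dt.$$
It remains to sum over the coordinates and to apply \eqref{Fisher}.
\end{proof}

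\begin{proof}[Proof of Theorem \ref{Two}]
The lower bound follows from \eqref{EVI} with $\sigma=\gamma,$ on letting $t\to\infty.$

If $\nu$ is regular, then $\nu P_T\to\gamma$ in total variation by \eqref{Reg} and Pinsker's inequality. The densities being uniformly bounded, one has $\cW(\nu P_T,\gamma)\to0.$ By contraction and density, the latter convergence extends to all of $\cP.$ In particular, Proposition \ref{Core} gives the upper bound for regular laws.

Let now $\nu\in\cP,$ let $\nu_k$ be regular with $\cW(\nu_k,\nu)\to0,$ and let $0<\eta<T.$ We split $\cC(\nu_k)$ at $\eta$ and at $T.$ The first and last pieces are bounded by \eqref{EVI} with $\sigma=\gamma.$ For $t\in[\eta,T],$ the inequality \eqref{Reg} and the contraction give
$$H(\nu_kP_t\,|\,\gamma)\;\le\;H(\nu P_{t-\eta}\,|\,\gamma)+\frac{\cW^2(\nu_k,\nu)}{2\eta}\cdot$$
Altogether,
$$\limsup_k\cC(\nu_k)\;\le\;\cC(\nu)+\frac12\left(\cW^2(\nu,\gamma)-\cW^2(\nu P_\eta,\gamma)+\cW^2(\nu P_T,\gamma)\right).$$
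The last term vanishes as $\eta\to0$ and $T\to\infty.$ Hence $\cW^2(\nu,\gamma)=\lim_k\cW^2(\nu_k,\gamma)\le16\,\cC(\nu).$
\end{proof}

\begin{Rem}
The constant $2$ is optimal for the exponential law. Take $n=1$ and $\nu=\delta_x.$ Then $\esp\xi_t\ge x-t.$ Since exponential laws maximize the entropy on $[0,\infty)$ for a given mean, one has $H(\nu P_t\,|\,\mu)\ge\esp\xi_t-1-\log\esp\xi_t.$ As $x\to\infty,$ this gives
$$\cC(\nu)\;\ge\;\int_1^x(y-1-\log y)\,dy\;\sim\;\frac{x^2}{2}\;\sim\;\frac12\,\cW^2(\nu,\mu).$$
We do not claim that $16$ is optimal.
\end{Rem}

\section{Information inequalities in every dimension}

Let $\alpha_A,\beta_A\ge0$ be indexed by the subsets of $\{1,\ldots,n\}.$ We say that $(\alpha,\beta)$ is a {\em balanced information inequality} if $\sum_{A\ni i}\alpha_A=\sum_{A\ni i}\beta_A$ for every $i,$ and if
$$\sum_A\beta_AH(\zeta_A)\;\le\;\sum_A\alpha_AH(\zeta_A)$$
for every random vector $\zeta$ with finitely many values. By \cite{Ch}, these are exactly the linear inequalities valid for differential entropies. They include strong subadditivity and its consequences, as well as non-Shannon inequalities such as that of Zhang and Yeung \cite{ZY}. We can now prove our main result, with the convention $\cD_s(X_\emptyset)=0.$

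\begin{theo}
\label{Main}
Let $s\in[0,1],$ $n\ge1$ and $X\in\cL_2$ with values in $\rl^n.$ There exists a non-decreasing supermodular set function $g$ such that
\begin{equation}
\label{Nine}
g(A)\;\le\;\cD_s(X_A)\;\le\;9\,g(A)
\end{equation}
for all $A\subset\{1,\ldots,n\}.$ Moreover, every balanced information inequality $(\alpha,\beta)$ implies
\begin{equation}
\label{Transfer}
\sum_A\alpha_A\,\cD_s(X_A)\;\le\;9\sum_A\beta_A\,\cD_s(X_A).
\end{equation}
The same holds for the squared Wasserstein distances to the tensor powers of any Beta or Gamma law $\mu$ of Section 4.
\end{theo}

\begin{proof}
Let $\mu$ be the reference law, $K$ its support, and $\Pi$ the coordinatewise projection on $K.$ Let $\xi$ be the Langevin diffusion of $\mu^{\otimes n}$ started from $\Pi X,$ and let $H_t(A)$ be the relative entropy of the law of $(\xi_t)_A$ with respect to $\mu^{\otimes A}.$ It is finite for $t>0,$ by \eqref{Reg}. Set
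$$e(A)=\sum_{i\in A}\esp(X_i-\Pi X_i)^2,\qquad c(A)=2\int_0^\infty H_t(A)\,dt,\qquad g=e+c.$$

The coordinates evolve separately, so that Theorem \ref{Two} applies to each marginal. The squared distance $D(A)$ from the law of $\Pi X_A$ to $\mu^{\otimes A}$ hence satisfies $c(A)\le D(A)\le8c(A).$ For $y\in K^A$ one has $|x-y|^2\ge|x-\Pi x|^2+|\Pi x-y|^2,$ which gives the lower bound in \eqref{Nine}. The upper bound follows from the triangle and Cauchy-Schwarz inequalities, since
$$\left(\sqrt{e(A)}+\sqrt{8c(A)}\right)^2\;\le\;9\,(e(A)+c(A)).$$

Cut $K$ into $2^k$ intervals of equal mass under $\mu,$ and let $\zeta_i$ be the label of the interval containing $\xi^i_t.$ The relative entropy of $\zeta_A$ with respect to the uniform law is $k|A|\log2-H(\zeta_A),$ and it converges to $H_t(A)$ as $k\to\infty.$ The first terms cancel in a balanced inequality. Therefore
$$\sum_A\alpha_AH_t(A)\;\le\;\sum_A\beta_AH_t(A),\qquad t>0.$$
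Since $e$ is additive, the same inequality holds for $g.$ In particular $g$ is supermodular, and \eqref{Transfer} follows from \eqref{Nine}. Finally, $g$ is non-decreasing because $e$ and $H_t$ are.
\end{proof}

By Corollary \ref{Ts}, the factor $9$ cannot be replaced by $1$ when $n\ge4.$ Its interest is that it does not grow with the number of terms. The following is a typical consequence, where monotonicity alone would give a factor $N.$

\begin{Coro}
\label{Bessel}
Let $s\in[0,1]$ and $X\in\cL_2.$ For all disjoint sets $B,A_1,\ldots,A_N,$ one has
$$\sum_{j=1}^N\cD_s(X_{B\cup A_j})\;\le\;9\,\big(\cD_s(X)+(N-1)\,\cD_s(X_B)\big).$$
In particular, the sum is at most $9\,\cD_s(X)$ when $X_B$ has law $\mu_s^{\otimes B}.$
\end{Coro}

\begin{proof}
Supermodularity and monotonicity give $\sum_j(g(B\cup A_j)-g(B))\le g(\{1,\ldots,n\})-g(B),$ and we apply \eqref{Nine}.
\end{proof}

Our last result shows that $s=0$ is a true threshold. For $s\in(-1/2,0),$ both Corollary \ref{Bessel} and Theorem \ref{Main} fail with any constant independent of the dimension.

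\begin{Propo}
\label{Neg}
For every $s\in(-1/2,0)$ there exists $c_s>0$ with the following property. For all large $N,$ there is a vector $X=(X_0,\ldots,X_N)$ whose coordinates all have law $\mu_s,$ such that
$$\sum_{i=1}^N\cD_s(X_0,X_i)\;\ge\;c_s\,(\log N)\,\cD_s(X)\;>\;0.$$
\end{Propo}

\begin{proof}
Set $u=(\log N)/(2N)$ and $p=(1-u)^N\sim N^{-1/2},$ so that $u<p$ for $N$ large. Let $U_0,\ldots,U_N$ be independent and uniform on $(0,1),$ and let $E=\{U_1,\ldots,U_N>u\},$ which has probability $p.$ Define $U'=U_0$ if $U_0>u/p.$ Otherwise, set $U'=pU_0$ on $E$ and $U'=u+(1-p)U_0$ on $E^c.$ The variable $U'$ is uniform on $(0,1).$ We take $X_0=q_s(U')$ and $X_i=q_s(U_i)$ for $i\ge1.$

On $E$ one has either $U'=U_0$ or $U'\le\min(u,U_0),$ whereas on $E^c$ one has $U_0\le U'\le U_0+u.$ Coupling $X$ with $(q_s(U_0),\ldots,q_s(U_N))$ hence gives
$$\cD_s(X)\;\le\;\frac{(s+1)^2}{s^2}\left(\int_0^ux^{2s}\,dx+\int_0^\infty(x^s-(x+u)^s)^2\,dx\right)\;=\;C_s\,u^{1+2s}$$
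with $C_s<\infty.$

On the other hand, $\max(X_0,X_i)\ge q_s(u)$ a.s. for every $i\ge1.$ Under $\mu_s^{\otimes2},$ both coordinates are at most $q_s(u/2)$ with probability $u^2/4.$ Therefore
$$\cD_s(X_0,X_i)\;\ge\;\frac{u^2}{4}\,\big(q_s(u)-q_s(u/2)\big)^2\;=\;C_s'\,u^{2+2s}$$
with $C'_s>0.$ This also shows that $\cD_s(X)>0,$ and the result follows from $Nu=(\log N)/2.$
\end{proof}

\begin{Rem}
(a) Let $\psi$ be an increasing bi-Lipschitz map on $K,$ and let $\Lambda$ be the product of the Lipschitz constants of $\psi$ and $\psi^{-1}.$ Applied coordinatewise, it distorts Wasserstein distances by at most $\Lambda$ in every dimension. The proof of Theorem \ref{Main} hence gives the same statement for the reference law $\psi_*\mu,$ with the factor $1+8\Lambda^2.$ This covers the $s$-Logistic laws of \cite{DS}, which are the laws of $\U^s-(1-\U)^s,$ for every $s>0.$ Indeed, the derivative of their quantile function is comparable with that of the Beta law with parameters $(1/s,1/s)$ if $s\le1,$ and with that of the uniform law if $s\ge1.$

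(b) We do not know whether \eqref{Nine} holds for $\mu_s$ with $s>1,$ with a factor depending on $s$ only. Nor do we know whether a universal factor exists for all log-concave reference laws. The identity for $\theta_0$ in the proof of Proposition \ref{Core} uses the exact form of the density.
\end{Rem}

\end{document}
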